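\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bL}{\hat{\beta}_{\mathrm{L}}}
\newcommand{\bR}{\hat{\beta}_{\mathrm{R}}}
\newcommand{\lL}{\lambda_{\mathrm{L}}}
\newcommand{\lR}{\lambda_{\mathrm{R}}}
\newcommand{\RL}{R_{\mathrm{L}}}
\newcommand{\RR}{R_{\mathrm{R}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Lasso--Ridge Refitting:\\ Exact Worst-Case Risk Inflation over All Designs}
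\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Refitting is a common remedy for the shrinkage bias of the Lasso. The Lasso--Ridge estimator refits by a ridge correction on the selected variables, and it is known to improve prediction when the ridge penalty is large compared with the selected Gram matrix. This work asks how much the correction can cost otherwise, and finds the worst case over all designs and signals, including its constant. At the universal Lasso penalty, the largest relative increase in prediction risk caused by a ridge penalty $\rho\le p^{o(1)}$ is $(2+o(1))\kappa(\rho)\log^2p$, where $\kappa(\rho)=(1+\rho)^{-2}$ for $\rho\le1$ and $\kappa(\rho)=1/(4\rho)$ for $\rho\ge1$. The benchmark is the risk of the Lasso plus that of estimating one parameter. Thus least squares after the Lasso can lose a factor $2\log^2p$ and no more, and the refit is asymptotically harmless on every design exactly when $\rho\gg\log^2p$. The proof rests on a sharp inequality between the degrees of freedom of the Lasso and its risk, valid for every design and every tuning parameter.

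\section{Introduction}
In a linear regression with many candidate predictors, the Lasso \citep{tib96} selects a model and fits it in one step. Its penalty also shrinks the coefficients that it keeps, so a second step is often added. Examples are least squares on the selected variables \citep{bc13}, the Relaxed Lasso \citep{mei07}, and the sign-consistent and boosted refits of \citet{chs19}. \citet{liu25} proposed the Lasso--Ridge estimator, whose second step is a ridge regression centered at the Lasso solution. Its penalty $\lR$ moves the estimator from least squares refitting ($\lR=0$) back to the Lasso ($\lR=\infty$).

Most of the theory gives conditions under which the second step helps. \citet{liu25} proved an improvement with high probability when the Lasso penalty is three times the noise threshold and $\lR>2\|\Sigma_{n,E}\|_\infty$, where $\Sigma_{n,E}$ is the Gram matrix of the selected columns. \citet{liu26a} gave a bound for all $\lR>0$, which certifies a gain when $\lR$ is large enough relative to $\|\Sigma_{n,E}\|_2$. \citet{liu26b} treated matrix penalties by localizing the selected model near a fixed support. For $\lR=0$, \citet{bc13} showed that the refit keeps the rate of the Lasso under restricted and sparse eigenvalue conditions.

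Less is known about the harm that the second step can do. \citet{led13} observed in simulations that least squares refitting may be worse than the Lasso on correlated designs. His bound for arbitrary designs, like that of \citet[Theorem~2]{chs19}, controls the increase in loss by the $\ell_1$ norm of the correction, which can be arbitrarily large. \citet{mh18} found an exact formula for the degrees of freedom of the least squares refit and used it to estimate the risk. To our knowledge, no earlier result bounds the risk of these refits by a design-independent multiple of the risk of the Lasso.

In this paper we ask for the best such multiple, as a function of the ridge penalty. Our contributions are the following.
\begin{enumerate}
\item We find the worst-case risk inflation of the Lasso--Ridge estimator with its exact constant. The answer changes form at $\lR=1$, and it equals $(2+o(1))\log^2p$ for least squares refitting.
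\item We prove that the expected number of variables selected by the Lasso is at most $(1+o(1))\log p$ times one plus its standardized risk. The constant is optimal, and no eigenvalue, sparsity or tuning condition is needed.
\item We show that $\log^2p$ is the threshold above which a ridge penalty lets the refit inherit the risk of the Lasso on every design.
\end{enumerate}

\section{Preliminaries and Background}
\subsection{Notation and Model Assumptions}
The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathrm F}$ are the spectral norm, the largest absolute row sum and the Frobenius norm. The columns of $X$ are $X_j$, and those indexed by $J\subseteq[p]=\{1,\dots,p\}$ form $X_J$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The letter $C$ denotes universal constants that may change from line to line.

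The model is
\[
y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where $X\in\mathbb R^{n\times p}$ is fixed, $p\ge8$, and $\beta^0\in\mathbb R^p$ is arbitrary. We make the same assumptions on the design as \citet{liu25}.

\begin{assumption}\label{ass}
Every column satisfies $\|X_j\|^2=n$, and the columns are in general position in the sense of \citet{tib13}.
\end{assumption}

Such designs are dense among all designs with normalized columns.

\subsection{The Lasso Estimator and Its Selected Model}
The Lasso estimator $\bL$ minimizes $\frac1{2n}\|y-X\beta\|^2+\lL\|\beta\|_1$. Its tuning parameter is deterministic, and we write it as
\[
\lL=A\sigma\sqrt{2\log(p)/n},\qquad A>0 .
\]
The value $A=1$ is the universal penalty.

\begin{definition}
With $r=y-X\bL$, the equicorrelation set, its signs and its Gram matrix are
\[
E=\{j:|X_j^\top r|=n\lL\},\qquad s=\sign(X_E^\top r),\qquad \Sigma_{n,E}=X_E^\top X_E/n .
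\]
\end{definition}

\begin{proposition}[Known Properties of the Lasso]\label{prop:known}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] The solution is unique, $X_E$ has full column rank, and $E$ is almost surely the support of $\bL$. Moreover, $\hat\beta_{\mathrm L,E}=(X_E^\top X_E)^{-1}(X_E^\top y-n\lL s)$ \citep{tib13}.
\item[(b)] The map $y\mapsto X\bL$ is $1$-Lipschitz, and $\Ex\langle\varepsilon,X\bL\rangle=\sigma^2\Ex|E|$ \citep{zht07,tt12}.
\item[(c)] Given $(E,s)$ with $E\neq\emptyset$, the law of $\hat\beta_{\mathrm L,E}$ is a Gaussian law with precision matrix $X_E^\top X_E/\sigma^2$, conditioned on the orthant with signs $s$ \citep{lee16}.
\end{enumerate}
\end{proposition}

Part (c) holds because the sign constraints involve only the projection of $y$ on the span of $X_E$, while the KKT inequalities outside $E$ involve only the orthogonal component.

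\section{Definition of the Worst-Case Risk Inflation}\label{sec:def}
The Lasso--Ridge estimator of \citet{liu25} is $\bR=\bL+\hat\delta$, where
\[
\hat\delta=\underset{\delta\in\mathbb R^p,\ \delta_{-E}=0}{\arg\min}\Big\{\frac1{2n}\|r-X\delta\|^2+\frac{\lR}2\|\delta\|^2\Big\},
\qquad\text{so that}\qquad
\hat\delta_E=\lL(\Sigma_{n,E}+\lR I)^{-1}s .
\]
We compare the two stages through their standardized prediction risks
\[
\RL=\sigma^{-2}\,\Ex\|X\bL-X\beta^0\|^2,\qquad \RR=\sigma^{-2}\,\Ex\|X\bR-X\beta^0\|^2 .
\]

\begin{definition}
The worst-case risk inflation at the ridge penalty $\lR=\rho\ge0$ is
\[
W_p(A,\rho)=\sup_{n,\,X,\,\beta^0}\frac{\RR-\RL}{\RL+1},
\]
where $X$ ranges over the $n\times p$ designs satisfying Assumption~\ref{ass}.
\end{definition}

The name is borrowed from \citet{fg94}, whose benchmark is an oracle. As in \citet{dj94}, we add to the benchmark the risk of estimating one parameter. This keeps problems in which both risks are negligible from deciding the supremum. A first bound holds for every finite $p$. Put
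\[
\ell(L)=\frac{2L+\log L}{1-1/L},\qquad L\ge2 .
\]

\begin{proposition}[Finite-Sample Bound]\label{prop:finite}
Let $\rho\ge0$, and let $\lR$ be any function of the data with $\lR\ge\rho$. Then, for every $A>0$,
\[
\RR-\RL\le\frac{\ell(\log p)^2}{1+2\rho}\,(\RL+1).
\]
\end{proposition}

Next we show that this order is correct and find the constant.

\section{Theoretical Results}
\subsection{Worst-Case Prediction Performance}
All limits are taken as $p\to\infty$, and both $A$ and $\rho$ may depend on $p$. Define
\[
\kappa(\rho)=\max_{m\ge1}\frac{m}{(m+\rho)^2}=
\begin{cases}(1+\rho)^{-2},&0\le\rho\le1,\\ (4\rho)^{-1},&\rho\ge1,\end{cases}
\qquad\text{and}\qquad \gamma=2-\frac1A\quad\text{for }A\ge1 .
\]

\begin{theorem}[Exact Risk Inflation]\label{thm:main}
Suppose that $1+A+\rho=p^{o(1)}$.
\begin{enumerate}
\item[(i)] At the universal Lasso penalty,
\[
W_p(1,\rho)=(2+o(1))\,\kappa(\rho)\log^2p .
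\]
\item[(ii)] For least squares refitting and any $A>0$,
\[
W_p(A,0)=(2+o(1))\log^2p .
\]
\item[(iii)] For $A\ge1$,
\[
(2-o(1))\,\frac{\kappa(\gamma\rho)}{\gamma}\log^2p\ \le\ W_p(A,\rho)\ \le\ (2+o(1))\,\kappa(\rho)\log^2p .
\]
If $1/\gamma\le\rho=o(\log^2p)$, the lower bound is exact, that is,
\[
W_p(A,\rho)=(1+o(1))\frac{\log^2p}{2\gamma^2\rho}.
\]
\end{enumerate}
The lower bounds are achieved by models with $n<p$ in which $\beta^0$ has three nonzero entries. In these models $P(\|X\bR-X\beta^0\|>\|X\bL-X\beta^0\|)\to1$.
\end{theorem}

The two leading terms in (iii) differ by a factor of at most $\gamma^2<4$. The tuning in Corollary~4.2 of \citet{liu25}, at a fixed confidence level, has $A\to3$. For that tuning and $1\le\rho=o(\log^2p)$, the inflation is asymptotically $\frac{9}{50}\log^2(p)/\rho$. In particular, the condition $\lR>2\|\Sigma_{n,E}\|_\infty$ in that corollary cannot be replaced by any deterministic choice $\lR\le p^{o(1)}$.

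The form of $\kappa$ has a simple reading. An eigenvector of $\Sigma_{n,E}$ with eigenvalue $m$ passes its squared correlation with the noise into the fit with weight $m/(m+\rho)^2$. Eigenvalues below one bring no further harm, because the total noise in the selected span is limited as well. Hence the worst eigenvalue is $1$ when $\rho\le1$, and it is $\rho$ when $\rho\ge1$.

The upper bounds also cover a ridge penalty chosen from the data, for instance by cross-validation.

\begin{theorem}[Data-Driven Ridge Penalties]\label{thm:upper}
Let $\rho\ge0$, and let $\lR$ be any function of the data with $\lR\ge\rho$. Uniformly in $n$, $X$, $\beta^0$ and $A$,
\[
\RR-\RL\le(2+o(1))\,\kappa_*\log^2(p)\,(\RL+1)
\]
holds with each of the following values of $\kappa_*$:
\begin{enumerate}
\item[(a)] $\kappa_*=1/(1+2\rho)$, always;
\item[(b)] $\kappa_*=\kappa(\rho)$, if $A\ge1$ or $\rho=o(\log^2p)$;
\item[(c)] $\kappa_*=1/(4\gamma^2\rho)$, if $A\ge1$ and $0<\rho=o(\log^2p)$.
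\end{enumerate}
\end{theorem}

\begin{remark}
The proofs of Proposition~\ref{prop:finite} and Theorem~\ref{thm:upper} apply without change when $\lR I$ is replaced by a data-dependent matrix $\Lambda\succeq\rho I$. They therefore cover the generalized refits of \citet{liu26b}.
\end{remark}

\subsection{Model Size and Prediction Risk}
One logarithm in Theorem~\ref{thm:main} is the familiar cost $2\log p$ of refitting a variable that was selected for its noise. The other counts how many variables the Lasso can select per unit of its own risk.

\begin{theorem}[Degrees of Freedom and Risk]\label{thm:df}
For every $X$ satisfying Assumption~\ref{ass}, every $\beta^0$, every $\lL>0$, and every $L\ge\max\{2,\log(p/(\RL+1))\}$,
\[
\Ex|E|\le(1+CL^{-1/6})\,L\,(\RL+1).
\]
In particular, $\Ex|E|\le(1+o(1))(\RL+1)\log p$.
\end{theorem}

Section~\ref{sec:orth} shows that soft thresholding of pure noise attains this bound asymptotically. The classical bound of \citet{brt09} on $|E|$ in terms of the prediction loss contains the largest eigenvalue of $X^\top X/n$, and it requires $\lL$ to exceed the noise threshold. \citet{bel25} relates the size of the active set to the estimation error for Gaussian designs with $p$ proportional to $n$. Theorem~\ref{thm:df} has none of these restrictions.

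With leading constant $2$, the inequality follows quickly from Proposition~\ref{prop:known}(b). That argument accounts only for the bias of the Lasso given $(E,s)$. The main work is to show that the conditional variance satisfies the same lower bound as the squared conditional bias, whatever the correlations among the selected columns.

\subsection{Inheritance of Risk Bounds}
\begin{corollary}[Threshold for a Safe Ridge Penalty]\label{cor:safe}
If $\lR\ge\rho$ and $\rho/\log^2p\to\infty$, then
\[
\RR+1\le(1+o(1))(\RL+1)
\]
uniformly in $n$, $X$, $\beta^0$ and $A$. Conversely, if $1\le A\le p^{o(1)}$ and $W_p(A,\rho)\to0$, then $\rho/\log^2p\to\infty$.
\end{corollary}

Above this threshold, every upper bound on $\RL+1$ passes to the refit with the same leading constant. For least squares refitting it passes with the factor $(2+o(1))\log^2p$, and no sparse eigenvalue condition is needed.

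\begin{remark}
The condition $\lR>2\|\Sigma_{n,E}\|_\infty$ is mild for nearly orthogonal columns, but on correlated designs it can require $\lR$ close to $2|E|$. It always limits the correction to less than one third of the least squares correction in each eigendirection. A penalty just above the order $\log^2p$ instead makes nearly the full correction in the directions whose eigenvalues are much larger than the penalty.
\end{remark}

\section{Least Favorable Examples}
From here on we use standard units. We replace $X$ by $X/\sqrt n$, $y$ by $y/\sigma$ and $\beta$ by $\sqrt n\beta/\sigma$. Then the columns are unit vectors, $\varepsilon\sim N(0,I_n)$, and the Lasso minimizes $\frac12\|y-X\beta\|^2+\tau\|\beta\|_1$, where
\[
\tau=At,\qquad t=\sqrt{2\log p}.
\]
The quantities $\lR$, $\RL$ and $\RR$ are unchanged.

\subsection{Orthogonal Design}\label{sec:orth}
Let $X=I_p$ and $\beta^0=0$. The Lasso is soft thresholding at $\tau$, and the refit adds $\tau/(1+\rho)$ to the modulus of each selected coordinate. With $k=\Ex|E|=2p\bar\Phi(\tau)$, standard normal tail estimates give, for $\tau\to\infty$ and fixed $\rho$,
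\[
\RL=2p\{(1+\tau^2)\bar\Phi(\tau)-\tau\varphi(\tau)\}\sim\frac{2k}{\tau^2},
\qquad
\RR\sim\frac{k\tau^2}{(1+\rho)^2}.
\]
If also $\RL\to\infty$, then $\log(p/(\RL+1))\sim\tau^2/2$. Hence the leading constant in Theorem~\ref{thm:df} cannot be lowered.

Choosing $\tau$ so that $k=\log^2p$ gives an inflation of $(2+o(1))\log^2(p)/(1+\rho)^2$. This example requires $A<1$, and it falls short of $\kappa(\rho)$ when $\rho>1$.

\subsection{A Correlated Design with a Sparse Signal}\label{sec:design}
The next design removes both limitations. Let $1+A+\rho=p^{o(1)}$, let $p$ be large, and set
\[
D=(1+A)(1+\rho)\log p,\qquad c=1/D,\qquad K=D^{10},\qquad N=\lfloor(p-3)/2\rfloor,\qquad n=N+3 .
\]
Define $t_*$ by $2N\bar\Phi(t_*)=K$. Since $1<K=p^{o(1)}$, we have $t_*<t$ and $t_*\sim t$. Note also that $\tau\le D$.

Let $u_0,u_1,u_2,e_1,\dots,e_N$ be an orthonormal basis of $\mathbb R^n$, and let $U$ be the span of $u_0,u_1,u_2$. The three \emph{signal columns} are
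\[
cu_0+\sqrt{1-2c^2}\,u_1\pm cu_2,\qquad cu_0-\sqrt{1-c^2}\,u_1 .
\]
They form a basis of $U$. The $2N$ \emph{noise columns} are
\begin{equation}\label{eq:design}
x_j^\pm=c\Big(1-\frac{d_jt_*}{\tau}\Big)u_0+b_ju_2\pm(g_ju_1+d_je_j),\qquad j=1,\dots,N .
\end{equation}
The parameters satisfy $0<d_j\le1-c$, $d_jt_*<\tau$ and $0\le b_j\le c$, and $g_j\ge0$ is determined by $\|x_j^\pm\|=1$. If $p$ is even, we add $u_1$ as a last column. The vector $\beta^0$ equals a large number $M$ on the signal columns and vanishes elsewhere. A small perturbation puts the design in general position (Lemma~\ref{lem:limit}).

The shrinkage of the signal leaves the vector $(\tau/c)u_0$ in the Lasso residual. This sets the effective threshold of every noise column to $t_*$, however large $\tau$ is. The Lasso then selects about $K$ noise columns, each at a cost of only about $1/\log p$. If all selected noise columns had the same $d_j$, the ridge step could absorb their shrinkage along $u_0$ at little cost. We prevent this by using two values of $d_j$. The loadings $b_j$ then create an eigenvalue of the least favorable size.

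\section{Conclusion and Further Studies}
We determined how much a ridge or least squares refit can increase the prediction risk of the Lasso. At and above the universal penalty, the worst case has order $\log^2(p)/(1+\lR)$. We found its constant at the universal penalty, for least squares refitting, and over a wide range of the remaining parameters.

Some cases remain open. For $A>1$, when $0<\rho<1/\gamma$ or $\rho$ is at least of order $\log^2p$, we know the constant only within a factor of at most four. For $A<1$ and $\rho>0$ we have given upper bounds but no general matching lower bound. Our comparison also uses Gaussian noise and a common deterministic $\lL$ in the two estimators. It would be useful to treat other noise distributions and a cross-validated $\lL$.

\appendix
\section*{Appendix}
We keep the standard units and write
\[
\mu=X\beta^0,\quad h=X\bL-\mu,\quad \delta=\hat\delta_E,\quad v=X_E\delta,\quad z=X_E^\top\varepsilon,\quad q=\lR\|\delta\|^2,
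\]
\[
k=\Ex|E|,\qquad R=\RL=\Ex\|h\|^2,\qquad B=R+1 .
\]
For $J\subseteq[p]$, let $P_J$ be the orthogonal projection on the span of $X_J$. Let $\Pi_J$ be the orthogonal projection on the span of $X_J$ and $\mu$, and let $\Pi_J^\perp=I-\Pi_J$. Note that $\Pi_Eh=h$, and that $k=\Ex\langle h,\varepsilon\rangle$ by Proposition~\ref{prop:known}(b).

\section{Technical Lemmas and Tools}
The first lemma is a weighted union bound of the kind used in model selection \citep{bm01}.

\begin{lemma}[Noise in a Selected Subspace]\label{lem:union}
Let $L\ge2$ and $B_0\ge\max\{1,pe^{-L}\}$. Every random set $J\subseteq[p]$ satisfies
\[
\Ex\|\Pi_J\varepsilon\|^2\le\ell(L)\,(\Ex|J|+B_0).
\]
\end{lemma}
\begin{proof}
For a fixed set $S$, put
\[
Y_S=\tfrac12(1-1/L)\|\Pi_S\varepsilon\|^2-L|S|-\tfrac12(|S|+1)\log L .
\]
The variable $\|\Pi_S\varepsilon\|^2$ is chi-squared with at most $|S|+1$ degrees of freedom, so $\Ex e^{Y_S}\le e^{-L|S|}$. Hence $\Ex e^{Y_J}\le\sum_Se^{-L|S|}=(1+e^{-L})^p\le e^{B_0}$. Jensen's inequality gives $\Ex Y_J\le B_0$. Rearrange and use $2B_0+\log L\le(2L+\log L)B_0$.
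\end{proof}

\begin{lemma}[Noise Correlations of the Selected Columns]\label{lem:z}
We have
\[
\Ex\|z\|^2\le t^2k+2,\qquad \Ex\|2z-ts\|^2\le(t+2)^2(k+1).
\]
\end{lemma}
\begin{proof}
Let $\xi\sim N(0,1)$. Since $P(\xi^2>x)\le e^{-x/2}$, we have $\Ex\|z\|^2\le t^2k+p\,\Ex(\xi^2-t^2)_+\le t^2k+2$.

For the second bound, let $g(x)=x(x-t)\mathbf 1\{x<0\}$. This function is nonincreasing, $\Ex g(\xi)=\frac12+t/\sqrt{2\pi}$, and
\[
(2x-t)^2\le t^2+4g(x)+4x(x-t)_+ .
\]
Fix $j$ and $\omega\in\{-1,1\}$, and let $\Omega=\{j\in E,\ s_j=\omega\}$. If $\Omega$ occurs at $y$, then it occurs at $y+a\omega X_j$ for every $a\ge0$. Indeed, adding $a\omega$ to the $j$th Lasso coefficient preserves the residual and the KKT conditions. Thus $\mathbf 1_\Omega$ is nondecreasing in $\omega X_j^\top\varepsilon$ when the orthogonal component of $\varepsilon$ is fixed. Chebyshev's association inequality gives
\[
\Ex[g(\omega X_j^\top\varepsilon)\mathbf 1_\Omega]\le\Ex g(\xi)\,P(\Omega).
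\]
Also $\Ex\,\xi(\xi-t)_+=\bar\Phi(t)\le1/(2p)$. Summing over $j$ and $\omega$ yields
\[
\Ex\|2z-ts\|^2\le(t^2+2+4t/\sqrt{2\pi})\,k+4\le(t+2)^2(k+1).\qedhere
\]
\end{proof}

We next recall two facts on log-concave laws. We also use that linear images of such laws are log-concave \citep{pre73}.

\begin{lemma}[Log-Concave Variables]\label{lem:lc}
\leavevmode
\begin{enumerate}
\item[(a)] If $\xi$ has a continuous log-concave density $f$ on $[0,\infty)$, then $f(0)\,\Ex\xi\le1$ and $\operatorname{Var}\xi\le(\Ex\xi)^2$.
\item[(b)] If $Y$ is log-concave with mean zero and variance one, then $(\Ex e^{wY})^2\le1+Cw^2$ for $|w|\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the hazard rate is nondecreasing. Hence $P(\xi>x)\le e^{-f(0)x}$ and $P(\xi>x+x')\le P(\xi>x)P(\xi>x')$. Integrating over $x,x'\ge0$ gives the two claims. Part (b) follows by Taylor expansion from the tail bound $P(|Y|>x)\le e^{1-x}$ of \citet{lv07}.
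\end{proof}

The following lemma is the key to the constant in Theorem~\ref{thm:df}. Independent exponential variables with mean one have covariance $I$. The lemma says that a Gaussian vector conditioned on an orthant has nearly this much variance in all but a few directions.

\begin{lemma}[Covariance of a Gaussian Vector on an Orthant]\label{lem:orthant}
Let $\zeta$ have a density proportional to $e^{-\psi}$ on $[0,\infty)^m$, where $\psi$ is quadratic with Hessian $H\succ0$. Suppose that $\Ex\zeta_j=1$ for all $j$. Let $\Gamma=\operatorname{Cov}(\zeta)$ and $\nu=\tr(\Gamma H)$. For each $\eta\in(0,1)$, at most $C\nu/\eta^2$ eigenvalues of $\Gamma$ are smaller than $1-\eta$.
\end{lemma}
\begin{proof}
Let $f_j$ be the marginal density of $\zeta_j$ at zero, and let $e_j$ be the $j$th coordinate vector. For $a\in\mathbb R^m$, put $Y=a^\top(\zeta-\mathbf 1)$. Integration by parts in $\zeta_j$ gives
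\begin{equation}\label{eq:ibp}
a^\top\Gamma He_j=\Ex[Y\,\partial_j\psi(\zeta)]=a_j+f_j\,\Ex[Y\mid\zeta_j=0].
\end{equation}
The choice $a=e_j$ shows that $\nu_j:=(\Gamma H)_{jj}=1-f_j$. By Lemma~\ref{lem:lc}(a), $0\le\nu_j<1$. Also $\sum_j\nu_j=\nu$.

Now suppose that $a^\top\Gamma a=1$. The law of $\zeta$ tilted by $e^{wY}$ is still log-concave. Lemma~\ref{lem:lc}(a), applied to its $j$th marginal, gives
\[
f_j\,\Ex[e^{wY}\mid\zeta_j=0]\;\Ex[\zeta_je^{wY}]\le(\Ex e^{wY})^2 .
\]
Put $\chi=\Ex[Y\mid\zeta_j=0]+\Ex[\zeta_jY]$. Since $\zeta_j\,dP$ is a probability measure, Jensen's inequality applies to both expectations on the left. With Lemma~\ref{lem:lc}(b) we obtain
\[
f_j(1+w\chi)\le f_je^{w\chi}\le1+Cw^2,\qquad |w|\le1/2 .
\]
Thus $wf_j\chi\le\nu_j+Cw^2$. Take $w=\pm\sqrt{\nu_j}/2$, or let $w\to0$ from both sides if $\nu_j=0$. This gives $f_j|\chi|\le C\sqrt{\nu_j}$.

By Lemma~\ref{lem:lc}(a), $|a^\top\Gamma e_j|=|\Ex[\zeta_jY]|\le1$. Hence \eqref{eq:ibp} implies
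\[
|a^\top(\Gamma H-I+\Gamma)e_j|=\big|f_j\chi+\nu_j\Ex[\zeta_jY]\big|\le C\sqrt{\nu_j}.
\]
Taking the supremum over $a$, squaring, and summing over $j$, we find
\[
\|\Gamma^{-1/2}(\Gamma H-I+\Gamma)\|_{\mathrm F}^2\le C\nu .
\]
Let $\lambda_i$ be the eigenvalues of $\Gamma$. Let $\nu_i'\ge0$ be the diagonal entries of $\Gamma H$ in a corresponding orthonormal eigenbasis, so that $\sum_i\nu_i'=\nu$. Keeping only the diagonal in that basis gives
\[
\sum_i\frac{(1-\lambda_i-\nu_i')^2}{\lambda_i}\le C\nu .
\]
If $\lambda_i<1-\eta$, then either $\nu_i'>\eta/2$ or the $i$th summand is at least $\eta^2/4$. There are at most $2\nu/\eta+4C\nu/\eta^2$ such indices.
\end{proof}

\begin{lemma}[Column Selection]\label{lem:gs}
Let $G$ be a matrix with at least $m$ columns, let $1\le d\le m$, and let $G'$ have rank at most $d$. There are $m$ columns of $G$ such that the orthogonal projection $P$ on their span satisfies
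\[
\|G-PG\|_{\mathrm F}^2\le\frac{m+1}{m+1-d}\,\|G-G'\|_{\mathrm F}^2 .
\]
\end{lemma}
This is Theorem~1.1 of \citet{gs12}.

\begin{lemma}[The Strong-Signal Limit]\label{lem:limit}
Let $X$ and $\beta^0$ be as in Section~\ref{sec:design}, and put $\varepsilon_j=\langle\varepsilon,e_j\rangle$. Let $E$ consist of the signal columns and the columns $x_j^{\sign(\varepsilon_j)}$ with $|\varepsilon_j|>t_*$. Define
\[
r=\frac\tau cu_0+\sum_{j=1}^N\sign(\varepsilon_j)\min\{|\varepsilon_j|,t_*\}\,e_j,\qquad
h=\varepsilon-r,\qquad v=\tau X_E(X_E^\top X_E+\rho I)^{-1}\mathbf 1 .
\]
Fix $p$, and let $X^{(M)}\to X$ as $M\to\infty$, where each $X^{(M)}$ has unit columns in general position. For the design $X^{(M)}$ and $\lR=\rho$, the Lasso error $h^{(M)}$ and the correction $v^{(M)}$ converge to $h$ and $v$, almost surely and in mean square.
\end{lemma}
\begin{proof}
Fix $\varepsilon$ with $|\varepsilon_j|\ne t_*$ for all $j$. Each signal column has inner product $\tau$ with $r$. Moreover $\langle u_1,r\rangle=0$, and by \eqref{eq:design},
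\[
\langle x_j^\pm,r\rangle=\tau-d_j(t_*\mp\langle r,e_j\rangle)\in(-\tau,\tau].
\]
Hence $X_E^\top r=\tau\mathbf 1$, and $|X_i^\top r|<\tau$ for $i\notin E$.

The columns of $X_E$ form a basis of $U\oplus\operatorname{span}\{e_j:|\varepsilon_j|>t_*\}$, and this space contains $h$. Thus $h=X_Ew$ with $w=(X_E^\top X_E)^{-1}(X_E^\top\varepsilon-\tau\mathbf 1)$. Comparing $e_j$ coordinates shows that the entries of $w$ on the noise columns are $(|\varepsilon_j|-t_*)/d_j>0$.

Define $w^{(M)}$ by the same formula with $X^{(M)}$ in place of $X$, and extend it by zero outside $E$. Then $w^{(M)}\to w$. For large $M$, the vector $\beta^0+w^{(M)}$ is positive on $E$. Its residual tends to $r$ and has inner product exactly $\tau$ with each column of $X^{(M)}_E$. For large $M$ it therefore satisfies the KKT conditions, with equicorrelation set $E$ and $s=\mathbf 1$. This proves almost sure convergence.

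The argument applies in particular at $\varepsilon=0$, so $h^{(M)}(0)$ stays bounded. By the Lipschitz property, $\|h^{(M)}(\varepsilon)\|\le\|h^{(M)}(0)\|+\|\varepsilon\|$. A ridge fit is no longer than its response, so $\|v^{(M)}\|\le\|\varepsilon-h^{(M)}\|$. Dominated convergence completes the proof.
\end{proof}

\section{Proofs of Main Results}
The closed form of $\delta$ and the KKT identity $X_E^\top(\varepsilon-h)=\tau s$ give, as in \citet{liu26b},
\begin{equation}\label{eq:basic}
\|v\|^2+q=\tau s^\top\delta,\qquad \langle h,v\rangle=(z-\tau s)^\top\delta .
\end{equation}
We have $\RR-\RL=\Ex\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta=\|v\|^2+2\langle h,v\rangle=2z^\top\delta-\|v\|^2-2q=(2z-\tau s)^\top\delta-q .
\end{equation}
Beyond these identities, the upper bounds use only the inequalities
\begin{equation}\label{eq:two}
q\ge\rho\|\delta\|^2,\qquad z^\top\delta\le\|\Pi_E\varepsilon\|\,\|v\|,\qquad z^\top\delta\le\|z\|\,\|\delta\| .
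\end{equation}

\subsection*{Proof of Proposition~\ref{prop:finite}}
\begin{proof}
Let $w=1/(1+2\rho)$. Combine the two bounds on $z^\top\delta$ in \eqref{eq:two} with weights $w$ and $1-w=2\rho w$. By \eqref{eq:Delta},
\begin{align}
\Delta&\le\big(2w\|\Pi_E\varepsilon\|\|v\|-\|v\|^2\big)+2\rho\big(2w\|z\|\|\delta\|-\|\delta\|^2\big)\notag\\
&\le\frac{\|\Pi_E\varepsilon\|^2+2\rho\|z\|^2}{(1+2\rho)^2}.\label{eq:crude}
\end{align}
Put $\ell=\ell(\log p)$. By Lemmas~\ref{lem:union} and~\ref{lem:z}, both $\Ex\|\Pi_E\varepsilon\|^2$ and $\Ex\|z\|^2$ are at most $\ell(k+1)$. Thus $\Ex\Delta\le\ell(k+1)/(1+2\rho)$. Finally,
\[
k=\Ex\langle h,\Pi_E\varepsilon\rangle\le\sqrt{R\ell(k+1)}\le\tfrac12(k+1)+\tfrac12\ell R ,
\]
so $k+1\le\ell R+2\le\ell B$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:df}}
\begin{proof}
Put $\ell=\ell(L)$. A bar denotes conditional expectation given $(E,s)$. Let $\nu=\Ex[\|h-\bar h\|^2\mid E,s]$, so that
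\[
R=\Ex\|\bar h\|^2+\Ex\nu .
\]
We bound $k$ by each of these two terms separately.

By Proposition~\ref{prop:known}(a), $h-\bar h=P_E(\varepsilon-\bar\varepsilon)$. Therefore
\begin{equation}\label{eq:stein}
k=\Ex\langle h,\varepsilon\rangle=\Ex\langle\bar h,\bar\varepsilon\rangle+\Ex\nu\le\Ex\langle\bar h,\bar\varepsilon\rangle+B .
\end{equation}
If $J$ is a function of $(E,s)$, then Jensen's inequality and Lemma~\ref{lem:union} with $B_0=B$ give
\begin{equation}\label{eq:barunion}
\Ex\|\Pi_J\bar\varepsilon\|^2\le\ell\,(\Ex|J|+B).
\end{equation}

\emph{Step 1: the conditional bias.}
Since $\bar h=\Pi_E\bar h$, inequality \eqref{eq:barunion} with $J=E$ gives $\Ex\langle\bar h,\bar\varepsilon\rangle\le\frac\ell2\Ex\|\bar h\|^2+\frac12(k+B)$. By \eqref{eq:stein},
\begin{equation}\label{eq:bias}
k\le\ell\,\Ex\|\bar h\|^2+3B .
\end{equation}
This proves the theorem for $L<64$, with a suitable $C$. From now on let $L\ge64$ and $\eta=L^{-1/6}\le1/2$.

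\emph{Step 2: removing a few columns.}
Condition on $(E,s)$ with $E\ne\emptyset$. Let $\bar\beta$ be the conditional mean of $\bL$, whose entries on $E$ are nonzero. For $j\in E$, put
\[
\zeta_j=\hat\beta_{\mathrm L,j}/\bar\beta_j,\qquad G_j=\bar\beta_jX_j ,
\]
and let $G$ have columns $G_j$. Then $h=G\zeta-\mu$ and $\bar h=\sum_jG_j-\mu$. By Proposition~\ref{prop:known}(c), Lemma~\ref{lem:orthant} applies to $\zeta$ with $H=G^\top G$. Its parameter $\tr(\Gamma H)=\tr(G\Gamma G^\top)$ is the present $\nu$.

Let $Q$ project on the eigenvectors of $\Gamma$ with eigenvalues at least $1-\eta$. The rank $d$ of $I-Q$ is at most $C\nu/\eta^2$. Since $\Gamma\succeq(1-\eta)Q$,
\[
\|G-G(I-Q)\|_{\mathrm F}^2=\|GQ\|_{\mathrm F}^2\le\nu/(1-\eta).
\]
Lemma~\ref{lem:gs} with $m=\lfloor d/\eta\rfloor$ yields a set $J_0\subseteq E$ with
\begin{equation}\label{eq:J0}
|J_0|\le C\nu/\eta^3,\qquad \|\Pi_{J_0}^\perp G\|_{\mathrm F}^2\le\nu/(1-\eta)^2 .
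\end{equation}
If $d=0$ or $E=\emptyset$, we take $J_0=\emptyset$. If $m>|E|$, we take $J_0=E$. Then \eqref{eq:J0} holds in all cases, and $J_0$ is a function of $(E,s)$.

\emph{Step 3: removing columns that carry too much noise.}
Put $T^2=(1+\eta)\ell$, and start from $J=J_0$. As long as some $j\in E$ satisfies
\[
|\langle\Pi_J^\perp G_j,\bar\varepsilon\rangle|>T\|\Pi_J^\perp G_j\|,
\]
add the smallest such $j$ to $J$. Each addition increases $\|\Pi_J\bar\varepsilon\|^2$ by more than $T^2$. The final set $J$ is a function of $(E,s)$, so \eqref{eq:barunion} gives
\[
(1+\eta)(\Ex|J|-\Ex|J_0|)\le\Ex|J|+B .
\]
Since $\Ex|J_0|\le CB/\eta^3$, it follows that $\Ex|J|\le CB/\eta^4$. Using \eqref{eq:barunion} again and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:inside}
\Ex\langle\bar h,\Pi_J\bar\varepsilon\rangle\le CB\sqrt L/\eta^2=C\eta LB .
\end{equation}

\emph{Step 4: the conditional variance.}
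We have $\Pi_J^\perp\mu=0$ and $J\supseteq J_0$. The stopping rule and \eqref{eq:J0} therefore give
\[
\langle\bar h,\Pi_J^\perp\bar\varepsilon\rangle=\sum_{j\in E}\langle\Pi_J^\perp G_j,\bar\varepsilon\rangle
\le T\sum_{j\in E}\|\Pi_J^\perp G_j\|\le\frac{|E|}2+\frac{T^2\nu}{2(1-\eta)^2}.
\]
Take expectations and combine with \eqref{eq:stein} and \eqref{eq:inside}. This gives
\begin{equation}\label{eq:var}
k\le(1+C\eta)\,\ell\,\Ex\nu+C\eta LB .
\end{equation}
Adding \eqref{eq:bias} and \eqref{eq:var} yields $2k\le(1+C\eta)\ell R+C\eta LB$. Since $\ell\le2L(1+C\eta)$, the theorem follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $L=\log p$ and $Z^2=\max\{\ell(L),(t+2)^2\}(k+1)$. By Lemmas~\ref{lem:union} and~\ref{lem:z} and Theorem~\ref{thm:df},
\begin{equation}\label{eq:Z}
\max\big\{\Ex\|\Pi_E\varepsilon\|^2,\ \Ex\|z\|^2,\ \Ex\|2z-ts\|^2\big\}\le Z^2\le(2+o(1))L^2B .
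\end{equation}
Part (a) follows from \eqref{eq:crude}. For the other parts, put $V^2=\Ex\|v\|^2$, which is finite because $\|v\|\le\|\varepsilon-h\|$. Then
\begin{equation}\label{eq:DV}
\Ex\Delta\le V^2+2V\sqrt R .
\end{equation}

\emph{Part (b) when $\rho=o(L^2)$.}
We claim that
\begin{equation}\label{eq:V}
V\le\sqrt{\kappa(\rho)}\,Z+\sqrt R .
\end{equation}
By \eqref{eq:basic}, $\|v\|^2+\langle h,v\rangle=z^\top\delta-q$. If $\rho\ge1$, the right side is at most $\|z\|^2/(4\rho)$. Then $V^2\le V\sqrt R+\kappa(\rho)Z^2$, which gives \eqref{eq:V}.

If $\rho\le1$, use \eqref{eq:two} with weights $(1-\rho)/(1+\rho)$ and $2\rho/(1+\rho)$ to get
\[
z^\top\delta-q\le\frac{1-\rho}{1+\rho}\|\Pi_E\varepsilon\|\|v\|+\frac{\rho}{(1+\rho)^2}\|z\|^2 .
\]
With $x=Z/(1+\rho)$, taking expectations gives $(V-x)(V+\rho x)\le V\sqrt R$. Hence $V\le x+\sqrt R$, which is again \eqref{eq:V}.

By \eqref{eq:DV} and \eqref{eq:V},
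\[
\Ex\Delta\le\kappa(\rho)Z^2+4Z\sqrt{\kappa(\rho)R}+3R .
\]
Since $\kappa(\rho)L^2\to\infty$, the last two terms are $o(\kappa(\rho)L^2B)$, and \eqref{eq:Z} gives the result.

\emph{Part (b) when $A\ge1$.}
The case $\rho\le1$ is covered above, so let $\rho\ge1$. By \eqref{eq:basic}, $s^\top\delta\ge0$. Since $\tau\ge t$, the last expression in \eqref{eq:Delta} gives
\[
\Delta\le(2z-ts)^\top\delta-\rho\|\delta\|^2\le\frac{\|2z-ts\|^2}{4\rho}.
\]
Now apply \eqref{eq:Z}.

\emph{Part (c).}
Since $(2-\gamma)\tau=t$, the identities \eqref{eq:basic} give
\[
\|v\|^2+\frac2\gamma\langle h,v\rangle=\frac1\gamma(2z-ts)^\top\delta-q\le\frac{\|2z-ts\|^2}{4\gamma^2\rho}.
\]
Hence $V\le Z/(2\gamma\sqrt\rho)+2\sqrt R$. As $L^2/\rho\to\infty$, the result follows from \eqref{eq:Z} and \eqref{eq:DV}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
All upper bounds follow from Theorem~\ref{thm:upper}. Part (i) is the case $\gamma=1$ of (iii), and $\kappa(\gamma\rho)/\gamma=1/(4\gamma^2\rho)$ when $\gamma\rho\ge1$. It remains to prove the lower bounds in (ii) and (iii).

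Let $L=\log p$, and take the design of Section~\ref{sec:design}. By Lemma~\ref{lem:limit} we may compute with the limiting $E$, $h$ and $v$. Let $S$ be the number of $j$ with $|\varepsilon_j|>t_*$. It is binomial with mean $K$. The subscripts $U$ and $\perp$ denote components in $U$ and in its orthogonal complement. Since $h_U=\varepsilon_U-(\tau/c)u_0$ and $h_\perp$ is soft-thresholded noise,
\begin{equation}\label{eq:hrisk}
\Ex\|h_U\|^2\le3+D^4,\qquad \Ex\|h_\perp\|^2\sim\frac{2K}{t_*^2},\qquad\text{so}\qquad \Ex\|h\|^2+1\sim\frac KL .
\end{equation}

\emph{Step 1: least squares refitting.}
Let $\rho=0$ and $A>0$, and take any admissible $d_j$ and $b_j$. Then $h+v=P_E\varepsilon$, so $\|h+v\|^2\ge t_*^2S$. The mean of the right side is $(2+o(1))KL$. With \eqref{eq:hrisk}, this proves (ii), and also (iii) for $\rho=0$.

\emph{Step 2: parameters for $\rho>0$ and $A\ge1$.}
Put
\[
\theta=1-\frac{(1-c)t_*}{\tau},\qquad K_1=\frac K{1+\theta},\qquad K_2=\theta K_1,\qquad b=\big((1+\theta)\rho-1\big)_+ .
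\]
Then $c<\theta<1$, $1+\theta=\gamma+o(1)$, $b\le2\rho$ and $\rho\le1+b$.

The first $\lfloor N/(1+\theta)\rfloor$ indices $j$ are of \emph{type 1}, with $d_j=1-c$ and $b_j=\sqrt{b/K_1}\le c$. Their columns have $u_0$ coordinate $c\theta$. The other indices are of \emph{type 2}, with $d_j=d$ and $b_j=0$ for a small $d>0$.

Let $d\downarrow0$ with $p$ fixed. The set $E$ and the vector $h$ do not depend on $d$. Because $\rho>0$, the vector $v$ is continuous in $X_E$, and $\|v\|\le\|r\|$. We may therefore compute $v$ at $d=0$, where the columns of type 2 are $cu_0\pm\sqrt{1-c^2}\,u_1$.

Let $n_i^\pm$ count the selected columns $x_j^\pm$ of type $i$. These counts are binomial with means $K_i/2+O(1)$, and $K_i\ge cK/2\to\infty$. Thus $2n_i^\pm/K_i\to1$ in probability.

\emph{Step 3: the size of the correction.}
We construct an approximate solution of the ridge equations. Put
\[
\alpha=\frac{(1-c)t_*}{1-c+b+(1+\theta)\rho},\qquad
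v'=\frac{\tau+\rho\alpha}{c}\,u_0+\alpha\sqrt{bK_1}\,u_2+\alpha\sum_{\substack{j\text{ of type 1}\\|\varepsilon_j|>t_*}}\sign(\varepsilon_j)\,e_j .
\]
Since $\rho\alpha\le\tau\le D$, the $u_0$ coordinate of $v'$ is at most $2D^2$. On the other hand, $\alpha\sqrt K\ge D^4$ for large $p$. Using $1+b=\max\{1,(1+\theta)\rho\}$ and the definition of $\kappa$, we obtain
\begin{equation}\label{eq:vprime}
\|v'\|^2=(1+o_P(1))\,\alpha^2K_1(1+b)=(2+o_P(1))\,\frac{\kappa(\gamma\rho)}\gamma\,KL .
\end{equation}

Define $\delta'\in\mathbb R^{E}$ to be $0$ on the signal columns, $\alpha K_1/(2n_1^\pm)$ on the selected columns $x_j^\pm$ of type 1, and $-\alpha K_2/(2n_2^\pm)$ on those of type 2. Consider the two errors
\[
\omega_1=\tau\mathbf 1-X_E^\top v'-\rho\delta',\qquad \omega_2=v'-X_E\delta' .
\]

For a selected column $x$ of type 1,
\[
\tau-\langle x,v'\rangle=\tau-\theta(\tau+\rho\alpha)-b\alpha-(1-c)\alpha=\rho\alpha .
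\]
For a column of type 2 the same quantity equals $-\rho\alpha$. For a signal column its modulus is at most $\rho\alpha+c\alpha\sqrt{bK_1}$. Hence
\[
\|\omega_1\|\le o_P(\rho\alpha\sqrt K)+2c\alpha\sqrt{bK}.
\]

Next suppose that all four counts are positive, which has probability tending to one. The $u_0$ coordinate of $X_E\delta'$ is $c\alpha(\theta K_1-K_2)=0$. Its $u_1$ coordinate vanishes, because within each type the two signs receive equal total weight. Its $u_2$ coordinate is $\alpha\sqrt{bK_1}$. Its $e_j$ coordinates equal those of $v'$ up to the factors $(1-c)K_1/(2n_1^\pm)=1+o_P(1)$. Hence
\[
\|\omega_2\|\le2D^2+o_P(\alpha\sqrt K).
\]

Substituting $\tau\mathbf 1=\omega_1+X_E^\top v'+\rho\delta'$ in the definition of $v$ gives
\[
v-v'=X_E(X_E^\top X_E+\rho I)^{-1}\omega_1-\rho\,(X_EX_E^\top+\rho I)^{-1}\omega_2 .
\]
The two matrices on the right have spectral norms at most $1/(2\sqrt\rho)$ and $1$. Since $b\le2\rho$ and $\rho\le1+b$, it follows that $\|v-v'\|=o_P(\alpha\sqrt{K(1+b)})$. Thus \eqref{eq:vprime} holds for $v$ as well. By Fatou's lemma,
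\begin{equation}\label{eq:vlower}
\Ex\|v\|^2\ge(2-o(1))\,\frac{\kappa(\gamma\rho)}\gamma\,KL .
\end{equation}
The right side has order $KL/(1+\rho)$.

\emph{Step 4: the cross term.}
Let $\delta=\tau(X_E^\top X_E+\rho I)^{-1}\mathbf 1$. Since $v$ is the ridge fit to $r$,
\[
\|v\|^2\le\|P_Er\|^2\le t^2S+D^4 .
\]
The vector $v$ also minimizes $\|\tau\mathbf 1-X_E^\top w\|^2+\rho\|w\|^2$ over $w\in\mathbb R^n$, and $\tau\mathbf 1-X_E^\top v=\rho\delta$. Comparison with $w=(\tau/c)u_0$ gives
\[
\rho^2\|\delta\|^2\le t^2S+\rho D^4 .
\]
Each $e_j$ appears in at most one selected column, so $\|v_\perp\|\le\|\delta\|$. These bounds yield $\Ex\|v\|^2\le CKL$ and $\Ex\|v_\perp\|^2\le CKL/(1+\rho)^2$. By \eqref{eq:hrisk} and the Cauchy--Schwarz inequality,
\[
\Ex|\langle h,v\rangle|\le\Ex|\langle h_U,v\rangle|+\Ex|\langle h_\perp,v_\perp\rangle|
\le CD^2\sqrt{KL}+\frac{CK}{1+\rho}=o\Big(\frac{KL}{1+\rho}\Big).
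\]
Therefore $\Ex\Delta$ satisfies the lower bound \eqref{eq:vlower}. Dividing by $\Ex\|h\|^2+1\sim K/L$ proves (iii).

Finally, Step 1 for $\rho=0$, and Steps 3 and 4 for $\rho>0$, show with Markov's inequality that $P(\Delta>0)\to1$ in the limiting model. The limits in $M$ and $d$ hold almost surely and in mean square. For each $p$ we can thus take $d$ small and then $M$ large so that both conclusions hold for a design satisfying Assumption~\ref{ass}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:safe}}
\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}(a). If $\rho/\log^2p$ does not tend to infinity, then $\rho=O(\log^2p)$ along a subsequence. On that subsequence, Theorem~\ref{thm:main}(iii) bounds $W_p(A,\rho)$ away from zero.
\end{proof}

\end{document}
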